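# Matching against a Constrained Adversary: A Reduction to a Single Sale

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Lu, Tang and Zhang (ICML 2021) extended Water-filling and Ranking to online edge-weighted bipartite matching with prediction intervals of accuracy $\Delta$. They showed that both algorithms are $\Gamma$-competitive, where $\Gamma\ln\Delta-\ln(1-\Gamma)=1$. We give one short proof for both algorithms, with the same prices and the same ratio. If the revenue from offering an item to a lone buyer is 1-Lipschitz in her value, then each algorithm collects at least the sum of these revenues along any matching. The theorem follows because the relevant revenue curve has slopes $0$, $1$ and $\Gamma$.

## 1. Introduction

No online algorithm has a constant competitive ratio for bipartite matching with arbitrary edge weights. The *constrained adversary* model of Jiang et al. (2021) avoids this obstacle by using predictions. Each offline vertex comes with an interval that contains the weight of its edge in the optimal matching.

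Their main theorem (Theorems 5.1 and 5.2 there) gives a fractional and an integral algorithm whose ratio depends only on the accuracy of the intervals. This note simplifies its proof. We do not treat their numerical bounds for random arrivals.

### 1.1. Our Approach and Contributions

**Single Item Selection.** Offer an item at a random price to a lone buyer of value $t$, and let $\mathrm{Rev}(t)$ be her expected payment. The optimal single item algorithm for the interval $[1,\Delta]$ makes $\mathrm{Rev}(t)$ proportional to $t$ on that interval. Its revenue curve jumps at $t=1$. Section 3 recalls this as motivation, and the main proof does not depend on it.

**Online Bipartite Matching.** In Section 4 we show that if no revenue curve has slope above one, then both algorithms satisfy
$$\mathbb E[\mathrm{ALG}]\ \ge\ \sum_{(u,v)\in M}\mathrm{Rev}_v(w_{uv})\qquad\text{for every matching }M.$$
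The predictions, the ratio and the formula for the prices play no part in the proof. It then suffices to replace the jump at $t=1$ by a ramp of slope one. This yields exactly the prices of Jiang et al., and the equation for $\Gamma$ says that their total probability is one.

**Comparison with Earlier Proofs.** Jiang et al. analyze the two algorithms separately. Both analyses end in the two-parameter inequality
$$\min\Big\{\int_0^1 g,\ \ \int_0^x g+\max\{w-g(x),0\}\Big\}\ge\Gamma w\qquad(x\in[0,1],\ w\in[1,\Delta])$$
for a piecewise exponential function $g$. Its verification and the analysis of Ranking are deferred to their supplement.

Ma and Simchi-Levi (2020) had obtained the same ratio, and its optimality, for weights in a known range. They derive prices from a differential equation, give separate primal-dual analyses of the two algorithms for finite sets of weights, and extend to intervals in an appendix. Sun et al. (2024) revisit the randomized algorithm, with several copies of each item, by extending the economic analysis of Eden et al. (2021) for a specific price function.

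Our proof has no differential equation, no inverse price function, and no two-parameter inequality to verify. All it needs about the prices is read off from two slopes. The combinatorial part is one lemma serving both algorithms, with no vertex-deleted graph or critical rank. For $\Delta=1$ the argument is a rearrangement of that of Eden et al. The gain is that edge weights now take no more work than the unweighted case.

### 1.2. Related Work

**Online Bipartite Matching.** Ranking and the triangular hard instance are due to Karp et al. (1990). We borrow two ideas from its later analyses. Splitting each matched edge into utility and revenue comes from Devanur et al. (2013) and Eden et al. (2021). Changing the rank of an unmatched vertex appears in Birnbaum and Mathieu (2008) and Aggarwal et al. (2011), and the Ranking half of Lemma 4.1 is the edge-weighted form of their observation. Devanur et al. (2013) and Niazadeh and Kleinberg (2013) also treat Water-filling and Ranking in parallel.

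**Random Prices.** Closest in spirit is Hartline (2022), who separates the combinatorics of Ranking from its calculus in the vertex-weighted case. He uses the distribution of Syrgkanis and Tardos (2013), which in our language has revenue slope exactly one. We observe that slope *at most* one suffices, and that this freedom handles edge weights. The single item arguments are standard in online search and online knapsack (El-Yaniv et al., 2001; Zhou et al., 2008).

## 2. Preliminaries

Let $G=(L\cup R,E,w)$ be a finite bipartite graph with nonnegative weights. The *items* $v\in L$ are known in advance. The *buyers* $u\in R$ arrive one at a time, reveal their weighted edges, and are irrevocably matched or rejected. A fractional algorithm may divide items, giving each buyer at most one unit in total. The instance is fixed before the algorithm makes its random choices.

Each item has a known prediction $p_v>0$, and the accuracy $\Delta\ge1$ is known. Some optimal matching $M^*$ satisfies $w_{uv}\in[p_v,\Delta p_v]$ for all $(u,v)\in M^*$. Other edges are unrestricted. An algorithm is $\Gamma$-competitive if $\mathbb E[\mathrm{ALG}]\ge\Gamma\cdot\mathrm{OPT}$ on every such instance.

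A *price function* is a non-decreasing map $g:[0,1]\to(0,\infty)$. Its *revenue curve* is
$$\mathrm{Rev}(t)=\int_0^1 g(y)\,\mathbf 1[g(y)\le t]\,dy,\qquad t\in\mathbb R.$$

**Fact 2.1.** *If a piece of $g$ is a constant multiple of $e^{y/c}$, where $c>0$, then $\mathrm{Rev}$ has slope $c$ over the prices covered by that piece.*

*Proof.* The substitution $t=g(y)$ gives $g(y)\,dy=c\,dt$. $\square$

## 3. Single Item: Adversarial Arrivals

Single item selection is the case $|L|=1$. Scale the weights so that the largest one, $w^*$, lies in $[1,\Delta]$. Let $\gamma=1/(1+\ln\Delta)$ and $g_0(y)=\max\{1,e^{y/\gamma-1}\}$.

**Fractional Algorithm.** View the item as the interval $[0,1]$, whose slice $y$ has unit price $g_0(y)$. Each buyer takes all remaining slices priced at most her weight.

**Integral Algorithm.** Draw $y$ uniformly from $[0,1]$, and sell to the first buyer of weight at least $g_0(y)$.

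**Theorem 3.1** (Jiang et al., Theorems 3.1–3.3). *Both algorithms are $\gamma$-competitive, and no fractional or randomized algorithm does better.*

*Proof.* The revenue curve equals $\gamma$ at $t=1$, and has slope $\gamma$ on $[1,\Delta]$ by Fact 2.1. In either algorithm, every $y$ with $g_0(y)\le w^*$ produces a sale to a buyer of weight at least $g_0(y)$. Hence $\mathbb E[\mathrm{ALG}]\ge\mathrm{Rev}(w^*)=\gamma w^*$.

For optimality, let $q=\Delta^{1/n}$ and present the weights $1,q,\dots,q^J$, where $J\in\{0,\dots,n\}$ is random with $\Pr[J\ge i]=q^{-i}$. Let $m_i$ be the expected amount given to the buyer of weight $q^i$ if she arrives. The case $J=n$ shows that $\sum_i m_i\le1$. Thus $\mathbb E[\mathrm{ALG}]=\sum_i q^{-i}m_iq^i\le1$, while $\mathbb E[\mathrm{OPT}]=1+n(1-1/q)\to1+\ln\Delta$. $\square$

## 4. Online Edge-weighted Bipartite Matching with Predictions

Give each item $v$ a price function $g_v$, with revenue curve $\mathrm{Rev}_v$.

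**Fractional Algorithm (Water-filling).** Let $x_v$ be the portion of $v$ sold so far. An arriving buyer $u$ continuously buys from the neighbors with $x_v<1$ that maximize the surplus $w_{uv}-g_v(x_v)$. She stops when she holds one unit or no positive surplus remains.

**Integral Algorithm (Ranking).** Draw independent uniform ranks $y_v\in[0,1]$. An arriving buyer $u$ buys the unsold neighbor that maximizes the surplus $w_{uv}-g_v(y_v)$, provided this is positive. Ties follow a fixed order on $L$. (For the prices used below, they have probability zero.)

In both algorithms, let $r_v\ge0$ be the total payment for item $v$. Let $r_u\ge0$ be the utility of buyer $u$, that is, the weight she receives minus her payment. Payments cancel, so
$$\mathrm{ALG}=\sum_{u\in R}r_u+\sum_{v\in L}r_v.\tag{1}$$

### 4.1. Analysis

Fix an edge $(u,v)$.

- For Water-filling, call $y\in[0,1]$ *sold* if $y\le x_v$ at the end, and let $a=r_u$.
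- For Ranking, fix all ranks except $y_v$. Call $y$ *sold* if $v$ is sold in the run with $y_v=y$, and let $a$ be the infimum of $r_u$ over $y_v$.

Write $\mathbb E_v$ for the expectation over $y_v$, which is vacuous for Water-filling. In both cases the definitions give
$$\mathbb E_v[r_u]\ge a\ge0,\qquad \mathbb E_v[r_v]=\int_{y\text{ sold}}g_v(y)\,dy.\tag{2}$$

**Lemma 4.1.** *If $y$ is not sold, then $a\ge w_{uv}-g_v(y)$.*

*Proof.* In Water-filling, $v$ is available at a price of at most $g_v(y)$ throughout the turn of $u$. If $w_{uv}-g_v(y)$ is positive, she therefore buys a full unit, all of it at no smaller surplus. Otherwise there is nothing to prove.

In Ranking, compare the run $A$ with $y_v=y$ to a run $B$ with arbitrary $y_v$. We claim that every item other than $v$ that is available in $A$ is also available in $B$ at the same moment. This holds initially. Suppose it holds when some buyer arrives. Her choice in $A$, possibly nothing, is not $v$, so it is open to her in $B$. If in $B$ she takes an item $z\ne v$ that is available in $A$, then both of her choices are open in both runs at the same prices. Hence she takes $z$ in $A$ as well, and the claim persists.

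In particular, the choice of $u$ in $A$ is open to her in $B$. That choice gives her utility at least $w_{uv}-g_v(y)$, because she preferred it to $v$ in $A$. $\square$

**Theorem 4.1.** *If every $\mathrm{Rev}_v$ is 1-Lipschitz, then both algorithms satisfy $\mathbb E[\mathrm{ALG}]\ge\sum_{(u,v)\in M}\mathrm{Rev}_v(w_{uv})$ for every matching $M$.*

*Proof.* Fix $(u,v)\in M$. By Lemma 4.1, every $y$ with $g_v(y)<w_{uv}-a$ is sold. Since $\mathrm{Rev}_v$ is continuous, these $y$ contribute $\mathrm{Rev}_v(w_{uv}-a)$ to the integral in (2). By the Lipschitz condition,
$$\mathbb E_v[r_u+r_v]\ \ge\ a+\mathrm{Rev}_v(w_{uv}-a)\ \ge\ \mathrm{Rev}_v(w_{uv}).$$
Average over the other ranks, sum over $M$, and apply (1). $\square$

### 4.2. The Prices

Let $\Gamma\in(0,1)$ solve
$$\Gamma\ln\Delta-\ln(1-\Gamma)=1.\tag{3}$$
The left side increases continuously from $0$ to $\infty$, so the solution exists and is unique. In the notation of Jiang et al., $\Gamma=\ell^{-1}(\Delta)$ with $\ell(y)=e^{(1+\ln(1-y))/y}$. Put $\kappa=-\ln(1-\Gamma)=1-\Gamma\ln\Delta$ and
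$$g(y)=\begin{cases}e^{y-\kappa},&0\le y\le\kappa,\\ e^{(y-\kappa)/\Gamma},&\kappa\le y\le1.\end{cases}$$
This is the function in their Equation (3). With $g_v=p_v\,g$, the two algorithms above are their Algorithms 2 and 3.

**Theorem 4.2** (Jiang et al., Theorems 5.1 and 5.2). *With $g_v=p_v\,g$, both Water-filling and Ranking are $\Gamma$-competitive.*

*Proof.* We have $g(0)=1-\Gamma$, $g(\kappa)=1$ and $g(1)=\Delta$. By Fact 2.1, the revenue curve of $g$ rises from zero with slope $1$ on $[1-\Gamma,1]$, continues with slope $\Gamma$ on $[1,\Delta]$, and is flat elsewhere. So it is 1-Lipschitz and equals $\Gamma t$ on $[1,\Delta]$.

Consequently $\mathrm{Rev}_v(t)=p_v\mathrm{Rev}(t/p_v)$ is 1-Lipschitz and equals $\Gamma t$ on $[p_v,\Delta p_v]$. Apply Theorem 4.1 to $M^*$. $\square$

This completes the proof of the main theorem. The rest of the section contains two complements.

**Remark 4.1.** Theorem 4.1 covers other predictions with no further analysis. If each item has its own accuracy $\Delta_v$, we may price it accordingly and obtain $\sum_{(u,v)\in M^*}\Gamma(\Delta_v)\,w_{uv}$.

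If instead the weights lie in a finite set $s_1<\dots<s_m$ of positive numbers, put $s_0=0$. Use slope one on each interval $[s_j-\beta(s_j-s_{j-1}),\,s_j]$ and slope zero elsewhere, so that $\mathrm{Rev}(s_j)=\beta s_j$. The corresponding pieces of the price function are multiples of $e^y$, and they fill $[0,1]$ when
$$\sum_{j=1}^m-\ln\big(1-\beta(1-s_{j-1}/s_j)\big)=1.$$
This $\beta$ is the ratio of Ma and Simchi-Levi (2020) for finite price sets.

### 4.3. Optimality

Ma and Simchi-Levi (2020) proved tightness using a triangular instance with increasing weights. For intervals, such an instance can be analyzed in a few lines.

**Theorem 4.3.** *For every $\Delta\ge1$, no fractional or randomized algorithm has a competitive ratio above $\Gamma$.*

*Proof.* Let $c=1-\Gamma$. Take $n$ items with prediction interval $[1,\Delta]$, and label them $v_1,\dots,v_n$ in a hidden, uniformly random order. Buyers $u_n,\dots,u_1$ arrive in this order. Buyer $u_k$ is joined to $v_1,\dots,v_k$ by edges of weight
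$$w_k=\min\{\Delta,\max\{1,cn/k\}\}.$$
Matching each $u_k$ to $v_k$ gives $\mathrm{OPT}=\sum_k w_k$.

Let $m_k\le1$ be the expected amount that $u_k$ receives. Given everything the algorithm knows when it serves $u_k$, the item $v_1$ is uniform among her $k$ neighbors. She therefore receives $m_k/k$ of $v_1$ in expectation, so $\sum_k m_k/k\le1$. Since $w_k\le cn/k+\max\{0,1-cn/k\}$,
$$\mathbb E[\mathrm{ALG}]=\sum_k w_km_k\le cn+\sum_{cn<k\le n}\Big(1-\frac{cn}{k}\Big).$$
After division by $n$, the right side tends to $c+\int_c^1(1-c/z)\,dz=1+c\ln c$. Also,
$$\frac{\mathrm{OPT}}n\to\int_0^1\min\{\Delta,\max\{1,c/z\}\}\,dz=1+c\ln\Delta.$$
Equation (3) gives $\ln c=\Gamma\ln\Delta-1$, and hence $1+c\ln c=\Gamma(1+c\ln\Delta)$. $\square$

## 5. Conclusion and Future Directions

Against a constrained adversary, passing from one item to a matching imposes a single extra condition on the prices: the revenue curve should have slope at most one. This condition explains the two pieces of the price function and the equation for $\Gamma$, and by Theorem 4.3 nothing is lost by imposing it. It would be interesting to find a similar condition for random arrivals, where prices may also depend on time.
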